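# Mixed Alternating Projections from a Single Pythagorean Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternating projections onto two linear subspaces of a finite-dimensional space are considered, where the Euclidean norm is switched once during the iterations. Zvonarev and Golyandina showed that the limit is a projection onto the intersection: in the first norm if the first stage is prolonged, and in some third norm if the second stage is prolonged. A short proof is given that uses only the Pythagorean theorem and the Bolzano–Weierstrass theorem. One identity yields the convergence, the limit and a formula for the third norm. As an application, the weight matrix describing the limit of linearized mixed Cadzow iterations with positive-definite weights is obtained explicitly.

## 1. Introduction

**Problem.** Let $\mathcal A$ and $\mathcal B$ be linear subspaces of $\mathbb R^M$, and let $\mathcal C=\mathcal A\cap\mathcal B$. We call a norm *Euclidean* if it is generated by an inner product. Fix two such norms, $\|\cdot\|_1$ and $\|\cdot\|_2$. Write $\Pi_{\mathcal X(i)}$ for the orthogonal projector onto a subspace $\mathcal X$ in the $i$-th norm, and put $P_i=\Pi_{\mathcal A(i)}\Pi_{\mathcal B(i)}$. The problem is to find the limits of the mixed alternating projections

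$$P_2^{T_2}P_1^{T_1} \tag{1}$$

as one of the two exponents grows. Zvonarev and Golyandina [1] introduced these iterations to combine accurate weights with rapidly converging ones in the Cadzow method [2].

**Known solution.** The limits of (1) are described by the main theorem of [1] (Theorem 2 there). Its proof, the only one known to us, has three ingredients:

- (a) von Neumann's theorem [3, Theorem 13.7], which states that $P_i^n\to\Pi_{\mathcal C(i)}$;
- (b) a calculation showing that $\Pi_{\mathcal C(2)}P_1^{T_1}$ is idempotent;
- (c) the fact that an idempotent operator is an orthogonal projector in a suitable norm.

In [1], (a) is cited and (c) is used without proof.

Several proofs of (a) are available. The one in [4] combines Kakutani's lemma with a decomposition of the space into the kernel and the closed range of $I-P_i$. The spectral theorem is used in [5, Theorem 4.1], and principal angles appear in [6, Theorem 5.1]. In finite dimensions, one can also show that $P_i$ restricts to a strict contraction of $\mathcal C^\perp$, or sum Pythagorean equalities and examine limit points. Each of these arguments concerns a single norm and leaves (b) and (c) to be done.

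**Proposed approach.** We regard the whole first stage as one step, $X\mapsto GX$, and define the third norm so that the Pythagorean equality holds for this step as well. The change of norm then adds just one term to a telescoping sum.

Two earlier ideas are used. Summing Pythagorean equalities and identifying every limit point as the nearest point is the argument that Csiszár [7, Theorem 3.2] gave for $I$-projections. A related argument produces a limit point of the Cadzow iterations in [8, Theorem 1]. The expression $\|GX\|^2+\|X-GX\|^2$ is the standard means of proving (c) for an idempotent $G$. Our contribution is to apply this expression to the first stage itself, which need not be idempotent, and so to merge the two ideas into one identity.

**Main results.** Theorem 1 contains the whole argument. Theorem 2, which follows by substitution, is the main theorem of [1] under its original assumptions, with the third norm made explicit. None of (a)–(c) is used. Theorem 3 gives the corresponding explicit form of [1, Theorem 6] on linearized Cadzow iterations.

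**Paper's structure.** Sections 2 and 3 contain the complete proof of the main theorem. Section 4 treats the application to Cadzow iterations. Section 5 compares the proof with the known one, and Section 6 concludes.

## 2. Alternating Projections after a Preliminary Step

In this section, $\|\cdot\|$ is a Euclidean norm on $\mathbb R^M$, and $\Pi_{\mathcal A}$, $\Pi_{\mathcal B}$ are the orthogonal projectors in this norm. For a linear operator $G$, set

$$\|X\|_G^2=\|GX\|^2+\|X-GX\|^2. \tag{2}$$

This quadratic form vanishes only at $X=0$, so $\|\cdot\|_G$ is a Euclidean norm.

**Theorem 1.** *Let $G$ be a linear operator that fixes every point of $\mathcal C$. Then $(\Pi_{\mathcal A}\Pi_{\mathcal B})^nG$ converges in the operator norm to the orthogonal projector onto $\mathcal C$ in the norm $\|\cdot\|_G$.*

*Proof.* Take $X\in\mathbb R^M$ and consider the sequence

$$Z_0=X,\quad Z_1=GZ_0,\quad Z_2=\Pi_{\mathcal B}Z_1,\quad Z_3=\Pi_{\mathcal A}Z_2,\quad Z_4=\Pi_{\mathcal B}Z_3,\ \ldots$$

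For all $S\in\mathcal C$ and $n\ge1$,

$$\|X-S\|_G^2=\|Z_n-S\|^2+\sum_{k=1}^{n}\|Z_k-Z_{k-1}\|^2. \tag{3}$$

For $n=1$, this is the definition (2), since $GS=S$. The passage from $n$ to $n+1$ is the Pythagorean theorem, since $Z_{n+1}$ is the projection of $Z_n$ onto a subspace containing $S$.

By (3) with $S=0$, the sequence $(Z_n)$ is bounded and $\sigma=\sum_{k\ge1}\|Z_k-Z_{k-1}\|^2$ is finite. Let $Y$ be any limit point of $(Z_n)$. The terms $Z_2,Z_3,\ldots$ lie alternately in $\mathcal B$ and $\mathcal A$, and $Z_{n+1}-Z_n\to0$; hence $Y\in\mathcal C$. Along a subsequence tending to $Y$, identity (3) gives

$$\|X-S\|_G^2=\|Y-S\|^2+\sigma\qquad\text{for all }S\in\mathcal C.$$

Thus, $Y$ is the unique point of $\mathcal C$ nearest to $X$ in the norm $\|\cdot\|_G$.

A bounded sequence in $\mathbb R^M$ with only one limit point converges to it, so $(\Pi_{\mathcal A}\Pi_{\mathcal B})^nGX=Z_{2n+1}\to Y$. Convergence for every $X$ is convergence in the operator norm, because the dimension is finite. □

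## 3. Mixed Alternating Projections

Let us return to the two norms of Section 1.

**Theorem 2.** *For any linear subspaces $\mathcal A,\mathcal B\subset\mathbb R^M$ and any two Euclidean norms, the following limits hold in the operator norm.*

1. *For fixed $T_2\ge0$, we have $P_2^{T_2}P_1^{T_1}\to\Pi_{\mathcal C(1)}$ as $T_1\to\infty$.*
2. *For fixed $T_1\ge0$, we have $P_2^{T_2}P_1^{T_1}\to\Pi_{\mathcal C(3)}$ as $T_2\to\infty$, where the third norm is the Euclidean norm*

$$\|X\|_3^2=\|P_1^{T_1}X\|_2^2+\|X-P_1^{T_1}X\|_2^2. \tag{4}$$

*Like all norms on $\mathbb R^M$, it is equivalent to the first two.*

*Proof.* Both $P_1$ and $P_2$ fix every point of $\mathcal C$. Item 2 is Theorem 1 for the second norm and $G=P_1^{T_1}$. Theorem 1 for the first norm and $G=I$ gives $P_1^{T_1}\to\Pi_{\mathcal C(1)}$. Multiplying on the left by $P_2^{T_2}$, which fixes $\mathcal C$, gives item 1. □

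The proof of the main theorem is now complete.

**Remark 1.** In general, the third norm has to depend on $T_1$. In $\mathbb R^3$, take $\mathcal A=\{y=0\}$, $\mathcal B=\{x=y\}$, the standard first norm, and $\|(x,y,z)\|_2^2=x^2+y^2+(x+z)^2$. For $T_1\ge1$, we have $P_1^{T_1}(x,y,z)=(2^{-T_1}(x+y),0,z)$. Minimization of the distance (4) over the $z$-axis gives

$$\Pi_{\mathcal C(3)}(x,y,z)=\bigl(0,\,0,\,z+2^{-T_1}(x+y)\bigr).$$

These projectors are pairwise distinct, and none of them equals $\Pi_{\mathcal C(1)}$ or $\Pi_{\mathcal C(2)}$.

## 4. Linearized Mixed Cadzow Iterations

### 4.1. Series and Trajectory Matrices

We follow the setting of [1, Section 4]. Let $N=L+K-1$ and $1\le r<\min(L,K)$. The map $\mathcal T$ takes a series $X=(x_1,\ldots,x_N)^\top$ to the $L\times K$ matrix $(x_{i+j-1})$. It is a linear bijection onto the space $\mathcal H$ of Hankel matrices. For $b\in\mathbb R^{d+1}$, put

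$$\mathcal Z(b)=\Bigl\{X\in\mathbb R^N:\ \sum_{l=1}^{d+1}b_l\,x_{k+l-1}=0,\quad k=1,\ldots,N-d\Bigr\}.$$

Fix a nonzero $a\in\mathbb R^{r+1}$ and a signal $S_0\in\mathcal Z(a)$ with $\operatorname{rank}\mathcal TS_0=r$. Define $a^2\in\mathbb R^{2r+1}$ by $(a^2)_k=\sum_{l+p-1=k}a_la_p$.

Let the columns of $\mathbf U\in\mathbb R^{L\times(L-r)}$ and $\mathbf V\in\mathbb R^{K\times(K-r)}$ be the consecutive shifts of $a$, padded with zeros. They form bases of the left and right kernels of $\mathcal TS_0$. The linearized Cadzow method replaces the set of matrices of rank at most $r$ by its tangent subspace at $\mathcal TS_0$,

$$\mathcal N=\{\mathbf X\in\mathbb R^{L\times K}:\ \mathbf U^\top\mathbf X\mathbf V=0\}.$$

Symmetric positive-definite matrices $\mathbf L\in\mathbb R^{L\times L}$ and $\mathbf R\in\mathbb R^{K\times K}$ define the Euclidean norm $\|\mathbf X\|_{\mathbf L,\mathbf R}^2=\operatorname{tr}(\mathbf L\mathbf X\mathbf R\mathbf X^\top)$. Their convolution is the symmetric $N\times N$ matrix with entries

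$$(\mathbf L*\mathbf R)_{pq}=\sum_{i+l-1=p}\ \sum_{j+k-1=q}\mathbf L_{ij}\mathbf R_{lk}.$$

The next two facts are known (see [1, Theorems 3 and 4]). We include the calculations for completeness.

**Lemma 1.** *We have $\mathcal H\cap\mathcal N=\mathcal T\mathcal Z(a^2)$, and $\|\mathcal TX\|_{\mathbf L,\mathbf R}^2=X^\top(\mathbf L*\mathbf R)X$ for all $X\in\mathbb R^N$.*

*Proof.* The $(i,j)$ entry of $\mathbf U^\top(\mathcal TX)\mathbf V$ equals

$$\sum_{l,p}a_la_p\,x_{i+j+l+p-3}=\sum_k(a^2)_k\,x_{(i+j-1)+k-1},$$

and $i+j-1$ takes exactly the values $1,\ldots,N-2r$. This proves the first equality. For the second, expand the trace as $\sum_{i,j,k,l}\mathbf L_{ij}\mathbf R_{lk}\,x_{i+l-1}x_{j+k-1}$ and collect the terms. □

### 4.2. The Limiting Weight Matrix

Take two pairs $(\mathbf L_i,\mathbf R_i)$, $i=1,2$, of symmetric positive-definite weights. Form $P_1$ and $P_2$ in the corresponding norms, with $\mathcal A=\mathcal H$ and $\mathcal B=\mathcal N$. One linearized iteration acts on series by the matrix $\mathbf M_i=\mathcal T^{-1}P_i\mathcal T$. Put $\mathbf W_i=\mathbf L_i*\mathbf R_i$, and denote by $\Pi_{\mathcal X,\mathbf W}$ the orthogonal projector onto $\mathcal X$ in the norm $(X^\top\mathbf WX)^{1/2}$.

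**Theorem 3.** *Under the assumptions of this section, the following limits hold in the operator norm.*

1. *For fixed $T_2$, we have $\mathbf M_2^{T_2}\mathbf M_1^{T_1}\to\Pi_{\mathcal Z(a^2),\mathbf W_1}$ as $T_1\to\infty$.*
2. *For fixed $T_1$, we have $\mathbf M_2^{T_2}\mathbf M_1^{T_1}\to\Pi_{\mathcal Z(a^2),\mathbf Q}$ as $T_2\to\infty$, where $\mathbf Q$ is the symmetric positive-definite matrix*

$$\mathbf Q=\mathbf G^\top\mathbf W_2\mathbf G+(\mathbf I-\mathbf G)^\top\mathbf W_2(\mathbf I-\mathbf G),\qquad \mathbf G=\mathbf M_1^{T_1}.$$

*Proof.* Since $P_i\mathcal T=\mathcal T\mathbf M_i$, Lemma 1 and (4) give

$$\|\mathcal TX\|_1^2=X^\top\mathbf W_1X,\qquad \|\mathcal TX\|_3^2=X^\top\mathbf QX.$$

The map $\mathcal T$ is injective, so $\mathbf W_1$ and $\mathbf Q$ are positive definite. In each case, $\mathcal T$ is an isometry onto $\mathcal H$ that takes $\mathcal Z(a^2)$ onto $\mathcal H\cap\mathcal N$, and therefore takes nearest points to nearest points. It remains to apply Theorem 2 to

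$$\mathcal T\mathbf M_2^{T_2}\mathbf M_1^{T_1}X=P_2^{T_2}P_1^{T_1}\mathcal TX.\qquad\square$$

## 5. Discussion

Let us specify in what sense the proof is simpler. A complete version of the known proof consists of a proof of (a), followed by (b) and (c). Here, the entire theorem is obtained by one of the elementary arguments for (a) alone, with the single extra summand $\|Z_1-Z_0\|^2$ in (3). Steps (b) and (c) disappear, because the limit arises directly as a nearest point. No adjoints, eigenvalues, principal angles, invariant complements or oblique projectors occur. The case $G=I$ of Theorem 1 is von Neumann's theorem in $\mathbb R^M$, and we claim no novelty for that case.

The argument also isolates the only property of the first stage that item 2 of Theorem 2 needs: it is linear and fixes $\mathcal C$. Hence Theorem 1 applies equally after any finite sequence of projections onto $\mathcal A$ and $\mathcal B$, taken in any order and in any Euclidean norms.

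The limitations are those of Theorems 2 and 6 in [1]: the dimension is finite, and the Cadzow iterations are linearized. The convergence rate, which is a separate statement [1, Proposition 1], is not considered here.

## 6. Conclusions

Both limits of mixed alternating projections onto two subspaces of $\mathbb R^M$ were derived from the identity (3), without assuming von Neumann's theorem. The proof provides the third norm in the form (4). For linearized mixed Cadzow iterations with positive-definite weights, it gives the explicit limiting weight matrix of Theorem 3.

## References

1. Zvonarev, N.; Golyandina, N. Mixed alternating projections with application to Hankel low-rank approximation. *Algorithms* **2022**, *15*, 460.
2. Cadzow, J.A. Signal enhancement: A composite property mapping algorithm. *IEEE Trans. Acoust. Speech Signal Process.* **1988**, *36*, 49–62.
3. von Neumann, J. *Functional Operators, Volume II: The Geometry of Orthogonal Spaces*; Princeton University Press: Princeton, NJ, USA, 1950.
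4. Netyanun, A.; Solmon, D.C. Iterated products of projections in Hilbert space. *Am. Math. Mon.* **2006**, *113*, 644–648.
5. Ginat, O. The method of alternating projections. *arXiv* **2018**, arXiv:1809.05858.
6. Noferini, V.; Poloni, F. Matrix nearness problems revisited. *arXiv* **2026**, arXiv:2610.40313.
7. Csiszár, I. $I$-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* **1975**, *3*, 146–158.
8. Zvonarev, N.; Golyandina, N. Iterative algorithms for weighted and unweighted finite-rank time-series approximations. *arXiv* **2015**, arXiv:1507.02751.
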